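# Distributional Reinforcement Learning with Biased Losses: A Sharp Trade-off between Contraction, One-Sample Error and Shape Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinkhorn distributional reinforcement learning (RL) interpolates between Wasserstein distance and Maximum Mean Discrepancy (MMD) in order to combine their advantages. We determine how much such an interpolation can gain. We consider all losses, possibly biased and asymmetric, that are Lipschitz in the 1-Wasserstein distance $W_1$. Suppose the Bellman operator contracts the loss by $\gamma^\alpha$, $\alpha\le2$, uniformly over bounded rewards, and that training on single transitions misses the Bellman target by at most $b$. The Lipschitz constant and the error may grow polynomially with the return range. We prove that the normalized loss between two distributions on the unit ball, with equal means and bounded likelihood ratio, is $O(2-\alpha+b)$. The constant depends on the reward dimension. For $1\le\alpha\le2$ and $b\le1$, a power of MMD attains this order when the error is measured in loss values, and attains it up to a logarithm when the error is measured in $W_1$. This family can contract at the exact rate $\gamma^2$ with arbitrarily small one-sample error.

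## 1 Introduction

A distributional RL algorithm fits a predicted return distribution to a Bellman target under a chosen loss [2]. Squared Wasserstein distance has contraction factor $\gamma^2$ and responds strongly to the shape of a distribution, but it is biased when the target is sampled [3]. Squared MMD with kernel $-\|x-y\|^\alpha$ is unbiased and has factor $\gamma^\alpha$ [4], but at $\alpha=2$ it compares only means. Sun et al. [1] proposed SinkhornDRL, whose loss moves between these two endpoints as its regularization varies.

**Limitations of Existing Comparisons.** Two questions remain. *1) Other interpolations.* Theorem 1 of [1] states the factor $\gamma^\alpha$ at both endpoints and a larger, MDP-dependent factor between them. It does not say what a different regularizer could achieve. *2) The amount of bias.* Unbiasedness is usually treated as a property that holds or fails. Interpolating losses generally fail it, so the relevant quantity is the error they cause.

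**Motivation: the Best Possible Interpolation.** One could hope for a loss that contracts almost as fast as squared Wasserstein distance, retains its sensitivity to shape, and is almost correct when trained on single transitions. To test this hope, we need a bound that assumes no formula for the loss. We measure *shape sensitivity* by the loss between distributions with equal means, which is the information that classical RL discards.

**Contributions.**

**(1) Lower bound.** For Lipschitz losses with a uniform contraction factor $\gamma^\alpha$, $\alpha\le2$, shape sensitivity on pairs with bounded likelihood ratio must be paid for linearly, in the exponent gap $2-\alpha$ or in one-sample error (Theorem 1).

**(2) Matching construction.** For $1\le\alpha\le2$, powers of MMD attain this trade-off, up to a logarithm if the error is measured in $W_1$ (Theorem 2 and Corollary 1).

**(3) Position of SinkhornDRL.** With the quadratic cost used in [1], the worst-case one-sample error in $W_1$ is bounded away from zero at every regularization. The matching loss makes this error arbitrarily small while contracting by $\gamma^2$ in every MDP with bounded rewards.

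## 2 Preliminary Knowledge

### 2.1 Distributional RL from Single Transitions

Rewards take values in $\mathbb R^d$. For a fixed policy $\pi$, the distributional Bellman operator sends a family of laws $\eta$ to
$$(\mathfrak T^\pi\eta)(s,a)=\operatorname{law}\big(R+\gamma Z(s',a')\big),\qquad Z(s',a')\sim\eta(s',a').$$
Suppose the transition $(R,s',a')$ has finitely many outcomes, with probabilities $p_i$. Each outcome gives a sampled target $\nu_i$, and the Bellman target is the mixture $\bar\nu=\sum_ip_i\nu_i$.

Algorithm 1 of [1] evaluates its loss $D$ on one sampled target at a time. Its expected objective is therefore
$$\mu\longmapsto\sum_ip_iD(\mu,\nu_i).\tag{1}$$
We call the discrepancy between a minimizer of (1) and $\bar\nu$ the *one-sample error*. It persists with unlimited data and particles. Every finite family of targets arises from some finite MDP and some $\eta$.

### 2.2 Losses between Measures

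**Sinkhorn Divergence.** Let $\mathcal W_{c,\varepsilon}(\mu,\nu)$ be the minimum of $\int c\,d\Pi+\varepsilon\,\mathrm{KL}(\Pi|\mu\otimes\nu)$ over couplings $\Pi$. The Sinkhorn divergence is
$$\overline{\mathcal W}_{c,\varepsilon}(\mu,\nu)=2\mathcal W_{c,\varepsilon}(\mu,\nu)-\mathcal W_{c,\varepsilon}(\mu,\mu)-\mathcal W_{c,\varepsilon}(\nu,\nu).$$

**Maximum Mean Discrepancy.** For independent $X,X'\sim\mu$ and $Y,Y'\sim\nu$, write
$$\mathcal E_\beta(\mu,\nu)=2\mathbb E\|X-Y\|^\beta-\mathbb E\|X-X'\|^\beta-\mathbb E\|Y-Y'\|^\beta .$$
This is squared MMD with kernel $-\|x-y\|^\beta$. For $0<\beta<2$, it has the following expression in characteristic functions [14]:
$$\mathcal E_\beta(\mu,\nu)=\frac{\beta2^\beta\,\Gamma(\frac{d+\beta}2)}{2\pi^{d/2}\,\Gamma(1-\frac\beta2)}\int\frac{|\hat\mu(t)-\hat\nu(t)|^2}{\|t\|^{d+\beta}}\,dt.\tag{2}$$

**Notations.** $\mathcal P_r$ is the set of laws on the closed ball $B_r\subset\mathbb R^d$. A *loss* is a function $D\ge0$ of two compactly supported laws with $D(\mu,\mu)=0$. Its first argument is the prediction. We identify random variables with their laws, and all sums of random variables have independent summands. For a symmetric matrix $Q$, let $V_Q(\mu)=\operatorname{tr}(Q\operatorname{Cov}\mu)$.

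## 3 Related Work

**(1) Contraction and Sampling.** Bellemare et al. [3] identified scale sensitivity, sum invariance and unbiased sample gradients as desirable properties of a loss. Contraction under MMD is established in [4, 5]. The suitability of sliced losses for single transitions is studied in [7].

**(2) Contraction versus Discrimination.** The closest work is by Debes and Tuytelaars [6]. They characterize the contraction factor of an MMD and construct kernels with any factor in $(\gamma^2,1)$. They also observe, through two-sample tests, that faster kernels tend to discriminate less. We prove a trade-off of this kind at the optimal order. It applies beyond kernels and includes sampling error as a third quantity.

**(3) Characterization Theorems.** Under regularity assumptions, a loss whose expectation is always minimized at the mean is a Bregman divergence [10, 11]. Proposition 1 is a stable version of this principle, proved by an envelope argument of the kind in [12]. Proposition 2 is related to characterizations of cumulants by additivity [13], but starts from approximate inequalities. Its last step follows Campanato's comparison of polynomial approximations across scales [15].

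## 4 The Trade-off for General Losses

### 4.1 Properties and the Lower Bound

Fix an integer $q\ge2$ and put $p=2q$. We use the following properties.

**(L) Lipschitz continuity.** For all $r\ge1$ and all laws in $\mathcal P_r$,
$$|D(\mu,\nu)-D(\mu',\nu')|\le Lr^q\big(W_1(\mu,\mu')+W_1(\nu,\nu')\big).$$

**(C) Contraction.** For all bounded $X,Y$ and all finitely supported rewards $A$,
$$D(A+\gamma X,A+\gamma Y)\le\gamma^\alpha D(X,Y).$$

**(E) One-sample error in $W_1$.** For all $r\ge1$ and all finite weighted families of targets in $\mathcal P_r$, some minimizer $\mu^*$ of (1) over $\mathcal P_r$ satisfies $W_1(\mu^*,\bar\nu)\le br^q$.

**(E′) One-sample error in loss values.** In the same setting, some minimizer satisfies $|D(\mu^*,\nu)-D(\bar\nu,\nu)|\le Lbr^p$ for all $\nu\in\mathcal P_r$.

Under (L), minimizers exist by compactness, (C) extends to all bounded $A$, and (E) implies (E′). Property (C) concerns only one-state MDPs at one discount factor. It follows from the properties **(S)** and **(I)** used in [1], with order $\alpha$. For $1\le\alpha\le2$, property (L) holds for $W_\alpha^\alpha$, for $\mathcal E_\alpha$, and for Sinkhorn divergence with cost $\|x-y\|^\alpha$.

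Our analysis goes through the *entropy* of the loss,
$$H(\mu)=\int D(\mu,\delta_y)\,d\mu(y).$$
We first show that small one-sample error forces an approximate chain rule.

**Proposition 1.** *Assume (L) and (E′). For $r\ge1$ and $\mu,\nu\in\mathcal P_r$,*
$$H(\nu)\le\int D(\mu,\delta_y)\,d\nu(y)+Lbr^p.\tag{3}$$
*If $\mu=\sum_{i=1}^np_i\nu_i$ with $\nu_i\in\mathcal P_r$, then*
$$\Big|H(\mu)-\sum_ip_iH(\nu_i)-\sum_ip_iD(\mu,\nu_i)\Big|\le4nLbr^p.\tag{4}$$

The proof is in Appendix A. Adding contraction forces the entropy to be close to a variance.

**Proposition 2.** *Let $\gamma_0\in(0,1)$ and $\alpha>0$. Assume (L), (E′), and (C) for one $\gamma\in[\gamma_0,1)$. There is a symmetric matrix $Q$ such that, for all $r\ge1$,*
$$\sup_{\mathcal P_r}|H-V_Q|\le CL\big((2-\alpha)_++b\big)r^p,\qquad C=C(d,q,\gamma_0).$$

*Proof Sketch.* The full proof is in Appendix B. Let $\omega$ be the distance from $H$ to the nearest $V_Q$, and let $\theta=L((2-\alpha)_++b)$. Contraction bounds the entropy of a sum of many small rewards from above. The central limit theorem and approximate concavity bound it from below. Comparing the two gives $\omega\le\omega/2+C\theta$. The error of the central limit theorem multiplies $\omega$, so it can be absorbed. This is why the final bound is linear in $\theta$.

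**Theorem 1.** *Under the assumptions of Proposition 2, there is $C=C(d,q,\gamma_0)$ such that the following hold for all $\mu,\nu\in\mathcal P_1$ and $K\ge1$.*

*(1) If $\alpha\le2$, the means agree, and $\nu\le K\mu$, then*
$$D(\mu,\nu)\le CKL\,(2-\alpha+b).$$

*(2) If $\alpha\le2$ and the means agree, then $D(\mu,\nu)\le CL\sqrt{2-\alpha+b}$.*

*(3) If $\alpha>2$ and $\nu\le K\mu$, then $D(\mu,\nu)\le CKLb/\min(1,\alpha-2)$, whether or not the means agree.*

The proof is in Appendix C. For example, take $\mu=\frac14\delta_{-1}+\frac12\delta_0+\frac14\delta_1$ and $\nu=\delta_0$. Part (1) gives
$$b\ \ge\ c\,\frac{D(\mu,\nu)}L-(2-\alpha).$$
A loss that separates this pair by a fixed fraction of $L$ therefore cannot be both nearly $\gamma^2$-contractive and nearly correct on single transitions.

### 4.2 A Matching Family of Losses

For $1\le\beta<2$ and $\beta\le\alpha\le2$, define
$$D_{\alpha,\beta}=\mathcal E_\beta^{\alpha/\beta}.$$
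Taking a power improves the contraction factor for a trivial reason. The substance of the next result is the bound on the error that this introduces.

**Theorem 2.** *The loss $D_{\alpha,\beta}$ satisfies (L) with $L=32$, and has the following properties.*

*(1) In every MDP with bounded rewards, $\mathfrak T^\pi$ is $\gamma^\alpha$-contractive under $\sup_{s,a}D_{\alpha,\beta}$.*

*(2) For targets in $\mathcal P_r$, the minimizer $\mu^*$ of (1) is unique and is a mixture of the targets. Property (E′) holds with $b=6(\alpha-\beta)$, and*
$$W_1(\mu^*,\bar\nu)\le C_d\,r\,(\alpha-\beta)\log\frac2{2-\beta}.$$

*(3) On $\mathcal P_1$, we have $D_{\alpha,\beta}(\mu,\nu)\ge c_d\,(2-\beta)\,W_1(\mu,\nu)^{4d+8}$.*

**Corollary 1.** *Fix $\gamma$ and distinct $\mu,\nu\in\mathcal P_1$ with equal means and $\nu\le K\mu$. For $\alpha\in[1,2]$ and $b\in(0,1]$, the supremum of $D(\mu,\nu)$ over losses satisfying (L) with $L=1$, (C) and (E′) is*
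$$\Theta(2-\alpha+b).$$
*With (E) in place of (E′), it lies between $c\,(2-\alpha+b/\log(2/b))$ and $C\,(2-\alpha+b)$. The constants do not depend on $\alpha$ or $b$.*

**Corollary 2.** *Consider a finite MDP with finitely many reward values, all of norm at most $(1-\gamma)r$. Start from laws $\eta_0(s,a)\in\mathcal P_r$, and obtain $\eta_{k+1}$ from $\eta_k$ by minimizing (1) at every $(s,a)$ with the $\gamma^2$-contractive loss $D_{2,\beta}$. Then the true return laws $\eta^\pi$ satisfy*
$$\sup_{s,a}W_1\big(\eta_k(s,a),\eta^\pi(s,a)\big)\le2r\gamma^k+\frac{C_d\,r}{1-\gamma}(2-\beta)\log\frac2{2-\beta}.$$

The proofs are in Appendix D.

### 4.3 Relationship with SinkhornDRL

Let $c=\|x-y\|^2$, and let $m$ be the mean of $\mu$. A Dirac mass admits only one coupling with $\mu$, so
$$\overline{\mathcal W}_{c,\varepsilon}(\mu,\delta_y)=2\|m-y\|^2+\overline{\mathcal W}_{c,\varepsilon}(\mu,\delta_m).$$
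The last term is positive unless $\mu=\delta_m$ [8, Theorem 1]. For equally likely targets $\delta_{\pm e_1}$, the minimizer of (1) is therefore $\delta_0$, and its $W_1$ error is $1$ for every $\varepsilon$. This agrees with the known behavior of debiased Sinkhorn barycenters [9]. The same example applies to $W_2^2$.

Increasing $\varepsilon$ thus sends shape sensitivity to zero without reducing this error. The loss $D_{2,\beta}$ reduces the error almost in proportion to the sensitivity, which by Theorem 1 is the most that is possible.

| Loss | Contraction factor | Worst $W_1$ error on $\mathcal P_1$ | Value on the pair in Corollary 1 |
|---|---|---|---|
| $W_2^2$ | $\gamma^2$ | at least $1$ | $\Theta(1)$ |
| $\mathcal E_\beta$ | $\gamma^\beta$ | $0$ | $\Theta(2-\beta)$ |
| Sinkhorn, quadratic cost | MDP-dependent, as stated in [1] | at least $1$ | tends to $0$ as $\varepsilon\to\infty$ |
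| $D_{2,\beta}$ | $\gamma^2$ | $O\big((2-\beta)\log\frac2{2-\beta}\big)$ | $\Theta(2-\beta)$ |

*Table 1: Comparison of losses, for $1\le\beta<2$. Our proofs do not use the contraction theorem of [1].*

## 5 Conclusion, Limitations and Future Work

Among Lipschitz losses with a uniform contraction factor $\gamma^\alpha$, $1\le\alpha\le2$, the best shape sensitivity on a fixed pair with bounded likelihood ratio has the order of $2-\alpha$ plus the one-sample error in loss values. No choice of regularizer improves this order, and a power of MMD attains it.

**Limitations.** The constant in Theorem 1 is not explicit and depends on $d$. Contraction is assumed at all reward scales, so guarantees for one MDP or one reward range are not covered. We analyze exact minimization of (1), and make no claim about neural network training or Atari scores.

**Future Work.** It remains open whether the logarithm in Corollary 1 can be removed, and whether the square root in Theorem 1 (2) is necessary.

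# Appendix

## A Proof of Proposition 1

Put $e=Lbr^p$. For a finitely supported signed measure $P$ on $\mathcal P_r$, write $D(\mu,P)=\int D(\mu,\nu)\,dP(\nu)$. If $P$ is a probability measure, let $\bar P$ be its mixture, let $\Phi(P)=\min_{\mu\in\mathcal P_r}D(\mu,P)$, and let $\mu_P$ be a minimizer given by (E′). Write $[\nu]$ for the point mass at the law $\nu$.

By (L), inequalities (3) and (6) below are preserved under $W_1$ limits in $\nu$. We may therefore assume that $\nu$ is finitely supported. Let $P'=\sum_y\nu(\{y\})[\delta_y]$, so that $\bar P'=\nu$. Then
$$H(\nu)=D(\bar P',P')\le\Phi(P')+e\le D(\mu,P')+e,$$
which is (3).

Along a segment $P_u=(1-u)P_0+uP_1$, the function $u\mapsto\Phi(P_u)$ is a minimum of uniformly Lipschitz affine functions. It is therefore Lipschitz, and its derivative equals $D(\mu_{P_u},P_1-P_0)$ wherever it exists. By (E′),
$$\Big|\Phi(P_1)-\Phi(P_0)-\int_0^1D(\bar P_u,P_1-P_0)\,du\Big|\le e\,\|P_1-P_0\|_1,\tag{5}$$
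where $\|\cdot\|_1$ is the sum of the absolute weights.

Now let $\mu=t\nu+(1-t)\rho$ with $\rho\in\mathcal P_r$. Consider the square
$$P_{u,v}=t\big((1-u)[\nu]+uP'\big)+(1-t)\big((1-v)[\nu]+v[\rho]\big),\qquad u,v\in[0,1].$$
Its mixture does not depend on $u$. It equals $\nu$ at $v=0$ and $\mu$ at $v=1$. The integrals in (5) along the four sides are as follows.

- On $v=0$, the integral is $tH(\nu)$.
- On $v=1$, it is $t\big(D(\mu,P')-D(\mu,\nu)\big)$.
- On $u=0$ and $u=1$, the two integrals are equal.

The increments of $\Phi$ around the square sum to zero, and the four errors total at most $4te+4(1-t)e$. Hence
$$t\,\Big|\int D(\mu,\delta_y)\,d\nu(y)-D(\mu,\nu)-H(\nu)\Big|\le4e.\tag{6}$$
Apply (6) with $(t,\nu)=(p_i,\nu_i)$ and sum over $i$ to obtain (4). ∎

## B Proof of Proposition 2

Put $\theta=L((2-\alpha)_++b)$. All constants may depend on $d,q,\gamma_0$, and subscripts indicate further dependence.

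### B.1 Five inequalities for the entropy

Applying (C) repeatedly, with zero rewards in all but the last step, gives (C) for $\gamma^k$. We may therefore assume $\gamma\in[\gamma_0/2,1/2]$. Then $\gamma^\alpha\le\gamma^2+C(2-\alpha)_+$. By (L), $D\le2Lr^{q+1}\le2Lr^p$ on $\mathcal P_r$. Consequently $\gamma^\alpha D\le\gamma^2D+C\theta r^p$ there.

Write $J_H(\mu,\nu)=H(\frac{\mu+\nu}2)-\frac12H(\mu)-\frac12H(\nu)$. In each statement below, $r\ge1$ is a radius containing all the laws involved.

- **(H1)** $H\big(\int\nu_z\,d\sigma(z)\big)\ge\int H(\nu_z)\,d\sigma(z)-\theta r^p$ for every mixture.
- **(H2)** $H(w+\gamma X)\le\gamma^2H(X)+C\theta r^p$ for $w\in\mathbb R^d$.
- **(H3)** If $X$ takes $n$ values $x_i$, then $H(A+\gamma X)\le\max_iH(A+\gamma x_i)+\gamma^2H(X)+Cn\theta r^p$.
- **(H4)** $J_H(A+\gamma X,A+\gamma Y)\le\gamma^2J_H(X,Y)+C\theta r^p$.
- **(H5)** For $\mu\in\mathcal P_r$, there is $\mu'\in\mathcal P_r$, supported on at most $d^2+d+2$ points, with the same covariance and with $H(\mu')\le H(\mu)+\theta r^p$.

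Integrating (3), with $\mu$ the mixture, gives (H1). Applying (C) to $X$ and $\delta_x$ and integrating gives (H2). For (H3), apply (4) to the components $A+\gamma x_i$ and use $D(A+\gamma X,A+\gamma x_i)\le\gamma^\alpha D(X,\delta_{x_i})$. For (H4), use (4) with $n=2$ to replace each side by an average of two losses, and apply (C).

For (H5), apply Carathéodory's theorem to the continuous map $y\mapsto(y,yy^\top,D(\mu,\delta_y))$ on $B_r$. This gives a law $\mu'$ with the stated support size, under which the map has the same mean as under $\mu$. Then use (3).

The function $V_Q$ satisfies (H2)–(H5) with equality and no error. It also satisfies (H1) in this way when the components have a common mean. Thus **every $G=H-V_Q$ satisfies (H2)–(H5), and satisfies (H1) for components with a common mean.**

### B.2 A comparison lemma

In B.2 and B.3, assume that $G=H-V_Q$ obeys
$$|G|\le\omega r^p\quad\text{on }\mathcal P_r,\text{ for all }r\ge1.\tag{7}$$
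Write $x\preceq y$ if, for every $\zeta>0$,
$$x\le y+\zeta\omega+C_{\zeta,K}\,\theta.$$
Here $K$ is the stated bound on the laws involved, and the constant is uniform over those laws and over $H$. Let $U$ be uniform on $B_1$.

**Lemma 1.** *Let $K\ge1$, and let $X\in\mathcal P_K$ have density at most $K$. Suppose $\operatorname{Cov}X=\sum_{i=1}^nt_i\operatorname{Cov}Y_i$, where $n\le K$, $t_i\in[0,K]$ and $Y_i\in\mathcal P_K$. Then*
$$G(X)\preceq\sum_it_iG(Y_i).$$

*Proof.* Constants in this proof may depend on $K$. Let $a=\mathbb EX$. For large $R\ge4K$, let $Z$ be a standard Gaussian conditioned on $B_R$, with density $z$.

The density of $a+Z$ on $B_K$ is at least $(2\pi)^{-d/2}e^{-2K^2}$. Hence there is $c\in(0,1)$, independent of $R$, such that
$$\operatorname{law}(a+Z)=c\operatorname{law}(X)+(1-c)\operatorname{law}(Y_0)$$
for some $Y_0\in\mathcal P_{2R}$. This $Y_0$ has mean $a$, so (H1) gives
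$$G(a+Z)\ge cG(X)+(1-c)G(Y_0)-C_R\theta.\tag{8}$$
Put $s_0=1-c$ and $s_i=ct_i$ for $i\ge1$. Then $\operatorname{Cov}Z=\sum_{i=0}^ns_i\operatorname{Cov}Y_i$. We claim that
$$\sum_{i=0}^ns_iG(Y_i)\ge G(a+Z)-C\omega/R-C_R\theta.\tag{9}$$
Combining (8) and (9) cancels $G(Y_0)$. Dividing by $c$ and taking $R$ large then proves the lemma. By (H5), it suffices to prove (9) when every $Y_i$ takes at most $d^2+d+2$ values.

**Step 1: a sum of small rewards.** For integers $k,l\ge1$, let $n_i=\lfloor s_i\gamma^{-2k}\rfloor$. With independent copies $Y_{ij}$ of $Y_i$, set
$$S=\gamma^k\sum_{i=0}^n\sum_{j=1}^{n_i}(Y_{ij}-\mathbb EY_i),\qquad W=\gamma^lU+S.$$
Remove the summands of $S$ one at a time using (H3). Apply (H2) repeatedly to each removed summand and to the remaining translate of $\gamma^lU$. The number of steps and all radii are bounded in terms of $R,k,l$. Therefore
$$G(a+W)\le\gamma^{2l}G(U)+\sum_in_i\gamma^{2k}G(Y_i)+C_{R,k,l}\theta.$$
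By (7),
$$G(a+W)\le\sum_is_iG(Y_i)+C_R(4^{-l}+4^{-k})\omega+C_{R,k,l}\theta.\tag{10}$$

**Step 2: choice of $l$ and $k$.** Put $\tau=R^{-p-1}$. The covariance of $Z$ is $\sigma_R^2I$, where $1-\sigma_R^2=O(R^{d+2}e^{-R^2/2})$. On $B_R$, the ratio of the density of $N(0,\sigma_R^2I)$ to $z$ is thus $1+o(\tau)$ as $R\to\infty$.

The density of $W$ at $x$ is $\mathbb P(\|S-x\|\le\gamma^l)/\operatorname{vol}(B_{\gamma^l})$. The summands of $S$ have norm at most $4R\,2^{-k}$, and $\operatorname{Cov}S=\sigma_R^2I+O_R(4^{-k})$. By Lindeberg's theorem, $S$ converges in law to $N(0,\sigma_R^2I)$ as $k\to\infty$, along any sequence of admissible data. A subsequence argument shows that, for fixed $R$ and $l$, the ball probabilities converge uniformly in $x\in B_R$, in $\gamma$, and in the data.

For large $R$, we can therefore choose first $l$ and then $k$, depending only on $R$ and the fixed parameters, so that:

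- the density of $W$ is at least $(1-\tau/2)z$;
- $C_R(4^{-l}+4^{-k})\le1/R$ in (10);
- the summands of $S$ have norm at most $1$.

Since $\mathbb E\|S\|^2\le d$, the last condition and Rosenthal's inequality give
$$\mathbb E\|W\|^{p+3}\le C,\tag{11}$$
with $C$ independent of $R$.

**Step 3: decomposition into centered laws.** The measure
$$\lambda=\operatorname{law}(W)-(1-\tau)\operatorname{law}(Z)$$
is nonnegative, has mass $\tau$, and has first moment zero. Its density on $B_1$ is at least $c_d\tau$. Outside $B_R$ it equals the law of $W$.

For $j\ge1$, let $\lambda_j$ be its restriction to $\{2^{j-1}R<\|x\|\le2^jR\}$, and let $m_j=\int x\,d\lambda_j$. Only finitely many $\lambda_j$ are nonzero. Let $\lambda_j'$ be the multiple of Lebesgue measure on the half-ball $\{x\in B_1:x\cdot m_j\le0\}$ whose first moment is $-m_j$. If $m_j=0$, take $\lambda'_j=0$.

The density and mass of $\lambda'_j$ are at most $C\|m_j\|$. By (11),
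$$\sum_j\|m_j\|\le CR^{-p-2}=C\tau/R.$$
For large $R$, the measure $\lambda_0=\lambda-\sum_{j\ge1}(\lambda_j+\lambda_j')$ is therefore nonnegative. It is centered, is supported in $B_R$, and has mass at most $\tau$.

We have decomposed the law of $W$ into the centered measures $(1-\tau)\operatorname{law}(Z)$, $\lambda_0$ and $\lambda_j+\lambda_j'$. The last has mass at most $C\int\|x\|\,d\lambda_j$. Translate by $a$, and apply (H1) and (7):
$$G(a+W)\ge G(a+Z)-2\tau(2R)^p\omega-C\omega\sum_{j\ge1}(2^{j+1}R)^p\!\int\|x\|\,d\lambda_j-C_R\theta.$$
By (11), the sum is at most $C\,\mathbb E[\|W\|^{p+1};\|W\|>R]\le C/R^2$. Hence
$$G(a+W)\ge G(a+Z)-C\omega/R-C_R\theta.$$
Together with (10), this proves (9). ∎

### B.3 Improvement at one scale

**Lemma 2.** *Under (7), there is $Q'$ such that $\sup_{\mathcal P_1}|H-V_{Q'}|\le\zeta\omega+C_\zeta\theta$ for every $\zeta>0$.*

*Proof.* Fix uniform laws $\xi_1,\dots,\xi_m$ on centered ellipsoids in $B_1$ whose covariances $\Sigma_i$ form a basis of the symmetric matrices. Choose $Q'$ so that $V_{Q'}(\xi_i)=H(\xi_i)$ for all $i$. Then $\|Q'-Q\|\le C\omega$. After multiplying $\omega$ by a constant, we may assume that $G=H-V_{Q'}$ satisfies (7). Now $G(\xi_i)=0$.

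Let $X_0$ have law $\frac1m\sum_i\xi_i$. It has bounded density, and $G(X_0)\ge-\theta$ by (H1). For $Y\in\mathcal P_K$, write $\operatorname{Cov}Y=\sum_iy_i\Sigma_i$. Choose $t=t(K)\in(0,\frac12]$ so that $t|y_i|\le\frac1{2m}$ for all such $Y$.

**Lower bound for all laws.** We have
$$\operatorname{Cov}X_0=t\operatorname{Cov}Y+\sum_i\big(\tfrac1m-ty_i\big)\Sigma_i,$$
with nonnegative coefficients. Lemma 1 gives $G(X_0)\preceq tG(Y)$. Thus
$$0\preceq G(Y)\qquad\text{for all }Y\in\mathcal P_K.\tag{12}$$

**Upper bound for bounded densities.** Suppose $Y\in\mathcal P_K$ has density at most $K$ and mean $a$. The mixture $\rho=t\operatorname{law}(Y)+(1-t)\operatorname{law}(a+X_0)$ has bounded density. Its covariance is $\sum_i(ty_i+\frac{1-t}m)\Sigma_i$, again with nonnegative coefficients. Lemma 1 gives $G(\rho)\preceq0$. By (H1), and by (12) applied to $a+X_0$,
$$G(Y)\preceq0.\tag{13}$$

**Upper bound for all laws.** Let $X\in\mathcal P_{1/\gamma}$. The law of $X+U$ is the average, over $w\sim U$, of
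$$\mu_w=\tfrac12\operatorname{law}(X+w)+\tfrac12\operatorname{law}(X-w).$$
These laws have a common mean. By (H1), some $w\in B_1$ satisfies $G(\mu_w)\le G(X+U)+C\theta$. Hence $G(\mu_w)\preceq0$ by (13).

The laws of $U+\gamma(X\pm w)$ and their average have bounded densities. By (12) and (13), their gap $J_G$ is $\succeq0$. Property (H4) with $A=U$ then gives $J_G(X+w,X-w)\succeq0$. Therefore
$$\tfrac12G(X+w)+\tfrac12G(X-w)=G(\mu_w)-J_G(X+w,X-w)\preceq0.$$
Apply (H2) to $\gamma X=\mp\gamma w+\gamma(X\pm w)$ and average over the sign. This gives $G(\gamma X)\preceq0$. Every law in $\mathcal P_1$ has the form $\gamma X$, so this and (12) prove the lemma. ∎

### B.4 Combining the scales

Define
$$\omega=\min_Q\ \sup_{r\ge1}\ r^{-p}\sup_{\mathcal P_r}|H-V_Q|.$$
The objective is at most $2L$ at $Q=0$, and is continuous and coercive in $Q$. The minimum is therefore finite and attained.

For $s\ge1$, the function $H_s(X)=s^{-p}H(sX)$ satisfies (H1)–(H5) with the same $\theta$. It satisfies (7) with the same $\omega$, using the matrix $s^{2-p}Q$. Lemmas 1 and 2 used only these properties. Taking $s=2^j$, we obtain matrices $Q_j$ with
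$$|H-V_{Q_j}|\le2^{jp}e\quad\text{on }\mathcal P_{2^j},\qquad e=\zeta\omega+C_\zeta\theta.$$
Test two consecutive bounds on the uniform law on $\{\pm2^ju\}$, for unit vectors $u$. This gives
$$\|Q_{j+1}-Q_j\|_{\rm op}\le2^{p+1}2^{j(p-2)}e.$$
Since $p>2$, summing gives $\|Q_j-Q_0\|_{\rm op}\le C_p2^{j(p-2)}e$. Thus $|H-V_{Q_0}|\le C'_pe\,r^p$ on every $\mathcal P_r$ with $r\ge1$, and so
$$\omega\le C_p'(\zeta\omega+C_\zeta\theta).$$
Choosing $\zeta=1/(2C_p')$ gives $\omega\le C\theta$. ∎

## C Proof of Theorem 1

Let $\theta$ be as in Appendix B. If $\nu\le K\mu$, write $\mu=t\nu+(1-t)\rho$ with $t=1/K$ and $\rho\in\mathcal P_1$. By (4) and $D\ge0$,
$$tD(\mu,\nu)\le H(\mu)-tH(\nu)-(1-t)H(\rho)+8Lb.\tag{14}$$

**(1)** If the means agree, then $V_Q(\mu)=tV_Q(\nu)+(1-t)V_Q(\rho)$. By Proposition 2, the right side of (14) is at most $C\theta$.

**(2)** For $t\in(0,1]$, let $\mu_t=(1-t)\mu+t\nu$. Then $\nu\le\mu_t/t$ and $W_1(\mu,\mu_t)\le2t$. Part (1) and (L) give $D(\mu,\nu)\le C\theta/t+2Lt$. If $0<2-\alpha+b\le1$, take $t=\sqrt{2-\alpha+b}$. If $2-\alpha+b=0$, let $t\to0$. Otherwise use $D\le2L$.

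**(3)** Here $\theta=Lb$, and we may again assume $\gamma\in[\gamma_0/2,1/2]$. For $X\in\mathcal P_1$, Proposition 2 and (C) give
$$\gamma^2H(X)-CLb\le H(\gamma X)\le\gamma^\alpha H(X).$$
Since $\gamma^2-\gamma^\alpha\ge c\min(1,\alpha-2)$, we obtain $H\le CLb/\min(1,\alpha-2)$ on $\mathcal P_1$. Substitute this into (14) and use $H\ge0$. ∎

## D Proofs of Theorem 2 and Its Corollaries

Put $\kappa=\alpha/\beta-1$, so that $0\le\kappa\le\alpha-\beta\le2-\beta\le1$. By (2), $\mathcal E_\beta(\mu,\nu)=\|\mu-\nu\|_\beta^2$ for an inner product norm on compactly supported signed measures of mass zero.

**Lipschitz continuity.** On $\mathcal P_r$, we have $\mathcal E_\beta\le2(2r)^\beta$, and $\mathcal E_\beta$ is $4\beta(2r)^{\beta-1}$-Lipschitz in each argument for $W_1$. The Lipschitz constant of $\mathcal E_\beta^{1+\kappa}$ is therefore at most $4\alpha2^\kappa(2r)^{\alpha-1}\le32r$.

**Part (1).** The loss $\mathcal E_\beta$ is jointly convex, translation invariant and homogeneous of degree $\beta$. Its supremal form therefore contracts by $\gamma^\beta$, as in [4, 5]. Raise this inequality to the power $\alpha/\beta$.

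**Part (3).** We first show that on $\mathcal P_1$,
$$\mathcal E_\beta(\mu,\nu)\ge c_d(2-\beta)\big(W_1(\mu,\nu)/2\big)^{2d+4},\qquad c_d\in(0,1].\tag{15}$$
By Kantorovich duality, $W_1=\int f\,d(\mu-\nu)$ for a 1-Lipschitz $f$ with $f(0)=0$. Clipping $f$ between $\pm(2-\|x\|)_+$ leaves it unchanged on $B_1$, keeps it 1-Lipschitz, and gives $\|f\|_{L^1}\le C_d$. Convolving $f$ with $N(0,h^2I)$ changes it by at most $h\sqrt d$.

The constant in (2) is at least $c_d(2-\beta)$. Fourier inversion and Cauchy–Schwarz therefore give, for $0<h\le1$,
$$W_1\le2h\sqrt d+C_d\int e^{-h^2\|t\|^2/2}|\hat\mu-\hat\nu|\,dt\le2h\sqrt d+C_dh^{-d-1}\Big(\frac{\mathcal E_\beta}{2-\beta}\Big)^{1/2}.$$
Taking $h=W_1/(4\sqrt d)$ proves (15). Raise (15) to the power $1+\kappa\le2$, and use $(2-\beta)^\kappa\ge(2-\beta)^{2-\beta}\ge e^{-1/e}$. This proves part (3).

**Part (2).** By homogeneity we may take $r=1$. The objective $\sum_ip_i\|\mu-\nu_i\|_\beta^{2+2\kappa}$ is strictly convex and differentiable on compactly supported signed measures of mass one. Projection onto the convex hull of the $\nu_i$ increases none of the distances. The unique minimizer $\mu^*$ therefore lies in this hull.

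Write $E_i=\mathcal E_\beta(\mu^*,\nu_i)\le8$. Stationarity gives $\sum_ip_iE_i^\kappa(\nu_i-\mu^*)=0$, so
$$\bar\nu-\mu^*=\sum_ip_i\big(1-(E_i/8)^\kappa\big)(\nu_i-\mu^*).\tag{16}$$
Terms with $E_i=0$ vanish. For the others, $0\le1-(E_i/8)^\kappa\le\kappa\log(8/E_i)$.

Taking the norm $\|\cdot\|_\beta$ in (16) gives
$$\|\bar\nu-\mu^*\|_\beta\le\kappa\max_{0<E\le8}\sqrt E\log(8/E)=\frac{2\sqrt8}e\,\kappa.$$
The map $x\mapsto x^{2+2\kappa}$ is $4\cdot8^{3/2}$-Lipschitz on $[0,\sqrt8]$. Hence $|D_{\alpha,\beta}(\mu^*,\nu)-D_{\alpha,\beta}(\bar\nu,\nu)|\le192\kappa$ for all $\nu\in\mathcal P_1$. On $\mathcal P_r$ this bound is multiplied by $r^\alpha\le r^p$. This is (E′) with $L=32$ and $b=6(\alpha-\beta)$.

Now take the Kantorovich norm in (16). With $w_i=W_1(\mu^*,\nu_i)\le2$, inequality (15) gives
$$W_1(\bar\nu,\mu^*)\le\kappa\sum_ip_iw_i\Big(\log\frac8{c_d(2-\beta)}+(2d+4)\log\frac2{w_i}\Big)\le C_d\,\kappa\log\frac2{2-\beta}.\qquad∎$$

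**Proof of Corollary 1.** The upper bounds follow from Theorem 1 (1). For the lower bounds, use $D_{\alpha,\beta}/32$ with $\beta=\max(1,\alpha-x)$. Under (E′), take $x=b/6$. Under (E), take $x=c'b/\log(2/b)$, with $c'=c'(d)$ small enough that $x\le1$ and $C_d\,x\log(2/x)\le b$. Theorem 2 (2) verifies the error condition in each case. Theorem 2 (3) bounds the loss below by a constant times $2-\beta=\min(1,2-\alpha+x)$. ∎

**Proof of Corollary 2.** All sampled targets lie in $\mathcal P_r$, and so do their mixtures. Thus every iterate lies in $\mathcal P_r$. Let $e_k$ be the left side of the claimed bound. The operator $\mathfrak T^\pi$ is a $\gamma$-contraction in supremal $W_1$, by coupling the transitions as in [2]. Theorem 2 (2) then gives
$$e_{k+1}\le\gamma e_k+C_d\,r(2-\beta)\log\frac2{2-\beta}.$$
Since $e_0\le2r$, summing the geometric series proves the claim. ∎
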